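# Penalized quantile regression for longitudinal data with arbitrarily many individuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Koenker's estimator fits several conditional quantiles to $m$ observations on each of $n$ individuals, and shrinks the individual effects by an $\ell_1$ penalty of weight $\lambda$. For independent observations, a bounded nonsingular design and regular densities, we prove that it is asymptotically normal at rate $\sqrt{nm}$, about a deterministic center, whenever $n,m\to\infty$ and $\lambda=o(m)$. The effects are arbitrary and no relation between $n$ and $m$ is imposed. The penalty enters the limit as a Huber regression between individuals. The center is within $O((1+\lambda)/m)$ of the truth, and this order is attained.

More can be said in the location-shift model with iid errors and iid effects from a regular scale family, for $\lambda=O(\sqrt m)$. There the slopes are correctly centered at all growth rates. Shrinkage can lower their limiting variance exactly when the effects have scale $O(m^{-1/2})$ and the covariates vary between individuals. A penalty chosen from a small pilot sample attains the least total variance over any range $0\le\lambda\le C\sqrt m$.

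*AMS subject classifications:* 62J05; 62J07; 62F12

*Keywords:* Quantile regression; Shrinkage; Incidental parameters; Rank scores; Huber estimator

## 1. Introduction

The classical random effects estimator improves on the within estimator by recovering information from differences between individuals. Koenker [11] sought the same gain for conditional quantiles by penalizing the individual effects. His two limit theorems restrict the growth of $n$ relative to $m$. The second, which treats the penalized estimator, is supported by a heuristic sketch, and in its limit the penalty shifts the estimator without changing its covariance. What, then, does shrinkage do when individuals are numerous, and how much of it should be used?

Most later progress concerns one quantile and no penalty. Kato et al. [10] proved normality when $n^2(\log n)^3/m\to0$, and Galvao et al. [5] when $n(\log m)^2/m\to0$. Galvao and Kato [6] found the bias of a smoothed estimator. Recently Arellano et al. [1] and Chiang and Wu [2] treated the unsmoothed estimator, with explicit bias, for $n=o(m^3)$ and sufficiently smooth densities. For the penalized estimator, Lamarche [12] gave a centered Gaussian limit for random effects with median zero and proposed choosing $\lambda$ to minimize the estimated variance. Lamarche and Parker [13] developed a wild bootstrap. We know of no rigorous limit theory for the penalized estimator that lets $n$ be as large as $m$.

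We supply one in which $m$ may diverge arbitrarily slowly. The observations are independent but need not be identically distributed. The design is bounded and nonsingular, and the densities are bounded, and positive and Lipschitz near the fitted quantiles.

Theorem 1 gives the limit law, about a deterministic center, for any fixed number of quantiles, arbitrary effects and every $\lambda=o(m)$. It covers the estimators of both theorems of [11]. Under slightly more smoothness, Theorem 2 locates the center, and Theorem 3 makes it explicit for random effects with a fixed law when $n=O(m)$ and $\lambda=O(\sqrt m)$. Theorems 4 and 5 concern the location-shift random effects model with $\lambda=O(\sqrt m)$. They determine when shrinkage helps and how to choose $\lambda$.

## 2. Model and methods

### 2.1. The penalized estimator

Fix $0<\tau_1<\dots<\tau_q<1$ and positive weights $w_k$ summing to one. The covariates are nonrandom and of fixed dimension, and

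$$Q_{y_{ij}}(\tau_k|x_{ij})=\alpha_i+\beta_0(\tau_k)+x_{ij}^\top\beta(\tau_k),\qquad i\le n,\ j\le m,\ k\le q.$$

With $\psi_\tau(u)=\tau-I(u<0)$ and $\rho_\tau(u)=u\psi_\tau(u)$, the estimator of [11] is any measurable minimizer of

$$\sum_{i,j,k}w_k\rho_{\tau_k}\big(y_{ij}-\alpha_i-\beta_0(\tau_k)-x_{ij}^\top\beta(\tau_k)\big)+\lambda\sum_i|\alpha_i|.\tag{2.1}$$

Write $\beta_0(\tau_k)+x_{ij}^\top\beta(\tau_k)=\mu+z_{ijk}^\top\gamma$, where $\mu=\beta_0(\tau_1)$. The parameter of interest, $\gamma$, consists of all slopes and the differences $\beta_0(\tau_k)-\beta_0(\tau_1)$, $k\ge2$. Adding a constant to every response does not change $\hat\gamma$, so we take the true $\mu$ to be zero. From now on $\gamma$ and $\alpha_i$ denote true values, $u_{ijk}=y_{ij}-\alpha_i-z_{ijk}^\top\gamma$, and $N=nm$.

### 2.2. Shrinkage as a clipping of rank scores

Let $e_{ijk}=u_{ijk}-z_{ijk}^\top h$ and

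$$L_i(h,t)=\min_a\Big\{\sum_{j,k}w_k\rho_{\tau_k}(e_{ijk}-t-a)+\lambda|a|\Big\}.$$

Then $(\hat\gamma-\gamma,\hat\mu)$ minimizes the convex function $L(h,\mu)=\sum_iL_i(h,\mu-\alpha_i)$. By linear programming duality,

$$L_i(h,t)=\max\Big\{\sum_{j,k}w_k\phi_{ijk}(e_{ijk}-t):\ \tau_k-1\le\phi_{ijk}\le\tau_k,\ |s_i|\le\lambda\Big\},\tag{2.2}$$

where $s_i=\sum_{j,k}w_k\phi_{ijk}$. Put

$$T_i(h,t)=\sum_{j,k}w_k\psi_{\tau_k}(e_{ijk}-t),\qquad\chi_\lambda(x)=\max(-\lambda,\min(x,\lambda)).$$

**Proposition.** *Suppose the $e_{ijk}$ of individual $i$ are distinct. In any solution of (2.2), each $\phi_{ijk}$ is a nondecreasing function of $s_i$, and this function does not depend on $t$. Any choice of the optimal $s_i$ is nonincreasing in $t$. If no $e_{ijk}$ equals $t$, the solution is unique and $s_i=\chi_\lambda(T_i(h,t))$.*

**Proof.** For a given total $s_i$, the optimum is found by raising the $\phi_{ijk}$ from their lower to their upper bounds in decreasing order of $e_{ijk}$. The resulting value is concave in $s_i$, with slope $e_{ijk}-t$ while $\phi_{ijk}$ is being raised. These slopes decrease strictly in $t$ and change sign at $s_i=T_i(h,t)$. □

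The $\phi_{ijk}$ are centered rank scores in the sense of Gutenbrunner and Jurečková [7]. For $q=1$ and $\lambda=0$ they are the main tool of [1,2]. The function $\chi_\lambda$ is the score of Huber [9]. It is well known that penalizing case-specific intercepts in least squares yields Huber's estimator; see She and Owen [16] and Lee et al. [14]. Here the clipping acts on an individual's sign statistic.

## 3. Asymptotics

Throughout, $n\to\infty$ and $m=m_n\to\infty$. The design, the error laws, the effects and the nonrandom penalty $\lambda\ge0$ may all change with $n$. We write $c,C$ for positive constants, $\rightsquigarrow$ for convergence in distribution, and $Z$ for a standard normal variable, with distribution function $\Phi$, that is independent of everything else.

Let $F_{ijk}$ and $f_{ijk}$ be the distribution function and density of $u_{ijk}$, and define

$$\bar f_i=\frac1m\sum_{j,k}w_kf_{ijk}(0),\qquad g_i=\frac1{m\bar f_i}\sum_{j,k}w_kf_{ijk}(0)z_{ijk},\qquad\tilde z_{ijk}=z_{ijk}-g_i,$$

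$$\Gamma_i=\frac1m\sum_{j,k}w_kf_{ijk}(0)\tilde z_{ijk}\tilde z_{ijk}^\top,\qquad\Gamma=\frac1n\sum_i\Gamma_i.$$

For a fixed $M$ we assume:

**A1.** The $y_{ij}-\alpha_i$ are independent and $F_{ijk}(0)=\tau_k$. Also $f_{ijk}\le M$, $f_{ijk}(0)\ge1/M$, and $f_{ijk}$ is $M$-Lipschitz on $[-1/M,1/M]$.

**A2.** The eigenvalues of $\Gamma$ are at least $1/M$.

**A3.** $\|x_{ij}\|\le M$.

The effects may be fixed or random:

**F.** The $\alpha_i$ are arbitrary constants, and $\lambda=o(m)$.

**R.** $\alpha_i=\varsigma\xi_i$, where $\varsigma=\varsigma_n\ge0$ and $\sqrt m\,\varsigma$ has a limit in $[0,\infty]$. The $\xi_i$ are iid, independent of the errors, with a fixed distribution function $G$. Here $G(0)=1/2$, and $G$ has a bounded density that is continuous and positive at zero. Finally, $\lambda=O(\sqrt m)$.

Set $\sigma^2=\sum_{k,l}w_kw_l(\tau_k\wedge\tau_l-\tau_k\tau_l)$ and

$$\ell=\frac\lambda{\sigma\sqrt m},\qquad Z_i=\frac{T_i(0,0)}{\sigma\sqrt m},\qquad d_i(h,t)=\frac{ET_i(h,t)}{\sigma\sqrt m},\qquad U_i=\frac1{\sqrt m}\sum_{j,k}w_k\tilde z_{ijk}\psi_{\tau_k}(u_{ijk}).$$

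Let

$$p_i=P(|Z+d_i|\le\ell),\qquad v_i=\operatorname{Var}\chi_\ell(Z+d_i),\qquad\chi_i=\chi_\ell(Z_i+d_i).$$

The *center* $(h^*,\mu^*)$ is any minimizer of $\bar L(h,\mu)=E[L(h,\mu)-L(0,0)]$. Unless other arguments are indicated, quantities are evaluated at $(h,t)=(h^*,\mu^*-\alpha_i)$, and under R their probabilities and moments then include the randomness of $\alpha_i$.

Let $\tilde g_i=g_i-\bar g$, where $\bar g$ is the mean of the $g_i$ with weights $\bar f_ip_i$. If $\lambda=0$, or if R holds with $\sqrt m\,\varsigma\to\infty$, use equal weights instead. With $k_i=EU_iZ_i$, define

$$D_1=\Gamma+\frac1n\sum_i\bar f_ip_i\tilde g_i\tilde g_i^\top,$$

$$D_0=\frac1n\sum_i\Big\{\operatorname{Var}U_i+\sigma p_i(k_i\tilde g_i^\top+\tilde g_ik_i^\top)+\sigma^2v_i\tilde g_i\tilde g_i^\top\Big\}.$$

**Theorem 1.** *Assume A1–A3 and either F or R. For large $n$ a center exists, and every center satisfies $\|h^*\|\le C(1+\lambda)/m$. Whatever the relative growth of $n$ and $m$,*

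$$\sqrt N(\hat\gamma-\gamma-h^*)=D_1^{-1}\frac1{\sqrt n}\sum_i\big\{U_i+\sigma\tilde g_i(\chi_i-E\chi_i)\big\}+o_p(1).\tag{3.1}$$

*The eigenvalues of $\Sigma=D_1^{-1}D_0D_1^{-1}$ are bounded away from zero and infinity, and*

$$\Sigma^{-1/2}\sqrt N(\hat\gamma-\gamma-h^*)\rightsquigarrow\mathcal N(0,I).$$

The terms $U_i$ and $\Gamma$ belong to the within estimator. The other terms are the score and curvature of a Huber regression on the $g_i$. Thus (3.1) is a quantile counterpart of the within–between decomposition of Maddala [15]. Under F the covariance is unaffected by the penalty, as proposed in [11], when the average $p_i$ tends to zero. Theorem 4 with $\varsigma=0$ shows that this fails in general.

**Proof.** Let $W_i=\sum_{j,k}w_k\tilde z_{ijk}\phi_{ijk}$. By A1, $u_{ijk}-u_{ij,k+1}$ is a constant of size at least $(\tau_{k+1}-\tau_k)/M$. So at each $(h,t)$ with $h$ small, the Proposition applies almost surely, and $L_i$ has gradient $-(W_i+g_is_i,\ s_i)$.

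We need three facts about one individual, proved in Lemmas 1 and 3 below. In them $t$ is nonrandom. They hold uniformly in $i$, in $t\in\mathbb R$, and in $\|h\|+\lambda/m\le\epsilon_m$, for any given $\epsilon_m\to0$. The first two are

$$\operatorname{Var}\Big(\frac{W_i}{\sqrt m}-U_i\Big)\to0,\qquad E\Big(\frac{s_i}{\sigma\sqrt m}-\chi_i\Big)^2\to0,\tag{3.2}$$

$$EW_i=-m\Gamma_ih+O(1+\ell^2+m\|h\|^2).\tag{3.3}$$

The third is that a displacement $(\Delta h,\Delta t)$ of length $\Delta=o(m^{-1/2})$ changes the means by

$$\Delta EW_i=-m\Gamma_i\Delta h+o(m\Delta),\qquad\Delta Es_i=-m\bar f_ip_i(\Delta t+g_i^\top\Delta h)+o(m\Delta).\tag{3.4}$$

The errors in (3.4) are proportional to $\Delta$, however small $\Delta$ is. This is why $n$ can be unrestricted.

We also use two elementary facts. By A1, $d_i$ is $C\sqrt m$-Lipschitz in $(h,t)$, and

$$d_i(0,0)=0,\qquad-\operatorname{sgn}(t)\,d_i(0,t)\ge c\sqrt m\min(|t|,1).\tag{3.5}$$

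By the central limit theorem and bounded fourth moments, $(U_i,Z_i)$ can be coupled with a Gaussian vector of the same covariance, with $L^2$ error $o(1)$ uniformly in $i$. As $\chi_\ell$ is 1-Lipschitz, variances and covariances involving $\chi_i$ may be computed from the Gaussian vector, up to $o(1)$.

*Part 1. The center.* The function $\bar L$ is finite and convex. It is constant in $\mu$ if $\lambda=0$, and otherwise it diverges as $|\mu|\to\infty$. By (3.3) and $|s_i|\le\lambda$, the gradient of $\min_\mu\bar L(h,\mu)$ at $h=o(1)$ is

$$N\Gamma h+n\,O(1+\lambda+m\|h\|^2).$$

For large fixed $K$, this points strictly outward on the sphere $\|h\|=K(1+\lambda)/m$. Hence centers exist, and all have $h^*$ inside that sphere. Under R this gives $h^*=O(m^{-1/2})$.

*Part 2. The scores near the center.* With arguments $(h,\mu-\alpha_i)$ on the right, put

$$X(h,\mu)=N^{-1/2}\sum_is_i,\qquad Y(h,\mu)=N^{-1/2}\sum_i(W_i+\tilde g_is_i).$$

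Their values $X^*,Y^*$ at the center have mean zero. By (3.2) and independence across individuals,

$$Y^*=\frac1{\sqrt n}\sum_i\{U_i+\sigma\tilde g_i(\chi_i-E\chi_i)\}+o_p(1),\qquad\operatorname{Var}X^*=\frac{\sigma^2}n\sum_iv_i+o(1).$$

Under R we have also used that $E(W_i|\alpha_i)$ varies by only $O(1)$, by (3.3).

The summands have bounded fourth moments. Stein's identity gives $\operatorname{Cov}(U_i,\chi_i)=p_ik_i+o(1)$, so their average covariance is $D_0+o(1)$. In the Gaussian version, the residual of $U_i$ on $Z_i$ is independent of $(Z_i,\alpha_i)$. Hence, for any vector $b$,

$$b^\top D_0b\ge\frac1n\sum_i\min_\theta\operatorname{Var}(b^\top U_i-\theta Z_i)\ge c\,b^\top\Gamma b.$$

The last step uses that $(\tau_k\wedge\tau_l-\tau_k\tau_l)$ is positive definite. Lyapunov's theorem now gives $D_0^{-1/2}Y^*\rightsquigarrow\mathcal N(0,I)$.

Let $\bar p=n^{-1}\sum_i\bar f_ip_i$. We always have $\sum_i\bar f_ip_i\tilde g_i=o(n)$. Indeed the sum vanishes unless R holds with $\sqrt m\,\varsigma\to\infty$, and then $\max_ip_i\to0$ by (3.5) and the bounded density of $G$.

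Fix $\delta,\delta_0$ and let $h=h^*+\delta/\sqrt N$, $\mu=\mu^*+\delta_0/\sqrt N$. This displacement is $o(m^{-1/2})$, so it changes $d_i$ by $o(1)$. By (3.2) and (3.4), the increments of $W_i$ and $s_i$ have variance $o(m)$, and

$$Y(h,\mu)=Y^*-D_1\delta+o_p(1),\qquad X(h,\mu)=X^*-\bar p(\delta_0+\bar g^\top\delta)+o_p(1).\tag{3.6}$$

*Part 3. The intercept.* The curvature $\bar p$ may vanish, so $\hat\mu$ need not converge at rate $\sqrt N$. We remove it by monotonicity.

Keep $h$ as above and let $L^\circ(h)=\min_\mu L(h,\mu)$. At a minimizing $\mu$ there are solutions $\hat\phi$ of (2.2) with $\sum_i\hat s_i=0$. Put

$$S(h)=N^{-1/2}\sum_{i,j,k}w_k\hat\phi_{ijk}(z_{ijk}-\bar g).$$

Then $-\sqrt NS(h)$ is a subgradient of $L^\circ$ at $h$. For any nonrandom $\mu$, the Proposition shows that almost surely all the differences $\hat\phi_{ijk}-\phi_{ijk}(h,\mu-\alpha_i)$ have the same sign. Therefore

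$$\|S(h)-Y(h,\mu)\|\le C|X(h,\mu)|.\tag{3.7}$$

We claim that

$$S(h)=Y(h,\mu^*)+o_p(1).\tag{3.8}$$

It is enough to find, for each fixed real $\theta$, a nonrandom $\mu_\theta$ with

$$X(h,\mu_\theta)=X(h,\mu^*)-\theta+o_p(1),\qquad Y(h,\mu_\theta)=Y(h,\mu^*)+o_p(1).\tag{3.9}$$

For $X(h,\mu^*)$ is tight, so with high probability a fine finite grid of $\theta$'s contains one that makes the right side of (3.7) small. Passing to subsequences leaves three cases.

(a) *F with $\bar p\to0$, or R with $\ell\to0$.* Under F the Gaussian Poincaré inequality gives $v_i\le p_i$. Under R we have $p_i\le\ell$ and $v_i\le\ell^2$. Either way $X(h,\mu^*)=o_p(1)$, and (3.7) gives (3.8) directly.

(b) *$\bar p$ bounded away from zero.* Then (3.6) gives (3.9) with $\mu_\theta=\mu^*+\theta/(\bar p\sqrt N)$. This covers the rest of F.

It also covers R when $\ell\ge c$ and $\sqrt m\,\varsigma$ is bounded. There $\sqrt m\,\mu^*$ is bounded, since otherwise (3.2) and (3.5) would make all $Es_i/\lambda$ tend to the same value $\pm1$ along a subsequence, contradicting $EX^*=0$. So the $d_i$ are uniformly tight and $p_i\ge c$.

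(c) *R with $\ell\ge c$ and $\sqrt m\,\varsigma\to\infty$.* The continuous function $t\mapsto Es_i(h,t)$ decreases from $\lambda$ to $-\lambda$. Write it as $\lambda-2\lambda\Pi_i(-\infty,t]$ for a probability measure $\Pi_i$. Since $\Pi_i(t,\infty)\le P(T_i(h,t)>-\lambda)$, and similarly on the left, Hoeffding's inequality gives

$$\Pi_i\{|t|>a\}\le C\exp(-cm\min(a,1)^2).\tag{3.10}$$

By Fubini's theorem,

$$Es_i(h,\mu-\alpha_i)=\lambda-2\lambda\int G\big((\mu-t)/\varsigma\big)\,d\Pi_i(t).\tag{3.11}$$

At the center these sum to zero. Hence $G(\mu^*/\varsigma)\to1/2$, and so $\mu^*/\varsigma\to0$.

Take $\mu_\theta=\mu^*+\varsigma\eta$ with $\eta=\theta\sqrt N/(2n\lambda G'(0))=O(n^{-1/2})$. The increment of $G((\mu-t)/\varsigma)$ from $\mu^*$ to $\mu_\theta$ is $O(|\eta|)$ for all $t$, and is $\eta(G'(0)+o(1))$ for bounded $\sqrt m\,t$. By (3.10), $EX$ changes by $-\theta+o(1)$.

Now let $\bar Y_i(t)=E(W_i+\tilde g_is_i)(h,t)$. The Proposition gives $\|d\bar Y_i\|\le C\lambda\,d\Pi_i$. The same calculation shows that $EY$ changes by

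$$N^{-1/2}\eta\,G'(0)\sum_i\{\bar Y_i(\infty)-\bar Y_i(-\infty)\}+o(1).$$

The sum is $O(n)$, by (3.3) and $\sum_i\tilde g_i=0$. Since $\lambda\to\infty$, the change is $o(1)$.

Finally, the increments $\Delta s_i$ share one sign and are at most $2\lambda$ in size. The increments of $X$ and $Y$ therefore have variance at most

$$CN^{-1}\sum_iE(\Delta s_i)^2\le C\lambda N^{-1/2}|\Delta EX|=O(n^{-1/2}).$$

This proves (3.9).

*Part 4. Convexity.* By (3.6) and (3.8), the convex function $V(\delta)=L^\circ(h^*+\delta/\sqrt N)-L^\circ(h^*)$ has a subgradient $-Y^*+D_1\delta+o_p(1)$ at each fixed $\delta$. Upper and lower Riemann sums along $[0,\delta]$ give

$$V(\delta)=-\delta^\top Y^*+\tfrac12\delta^\top D_1\delta+o_p(1).$$

The Basic Corollary of Hjort and Pollard [8] states that if convex random functions have such a pointwise expansion, with a fixed positive definite matrix and a tight linear coefficient, then their minimizers are within $o_p(1)$ of the minimizer of the quadratic. Applying it along subsequences on which $D_1$ converges proves (3.1). □

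Averaging the remainders over individuals follows [5]. Applying convexity to the profiled criterion at a displaced center follows [1,2].

### 3.1. The scores of a single individual

Drop $i$, fix $(h,t)$, and write $r=(j,k)$ and $T(a)=T_i(h,a)$. Let $\Lambda(a)=\lambda\operatorname{sgn}(a-t)$, and let $a_0$ be the point at which $ET(a)-\Lambda(a)$ changes sign. By A1, $|a_0|\le C(\|h\|+\lambda/m)$. On the interval

$$J=\{a:|a-a_0|\le m^{-0.45}\},$$

$ET$ has slope $-m(\bar f+o(1))$. For all $a$ we have $|ET(a)-\Lambda(a)|\ge cm\min(|a-a_0|,1)$. So for fixed $K$, Hoeffding's inequality gives

$$P\big\{\operatorname{sgn}(a-a_0)(T(a)-\Lambda(a))\ge-K\big\}\le C\exp\big(-cm\min(|a-a_0|,1)^2\big).\tag{3.12}$$

Let $\Upsilon_0$ be uniform on $[-w_1/2,w_1/2]$ and independent of the data. Define

$$\hat a=\sup\{a:T(a)+\Upsilon_0>\Lambda(a)\},$$

and let $\check a$ be the projection of $\hat a$ on $J$. By (3.12),

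$$P(\hat a\ne\check a)\le C\exp(-cm^{0.1}),\qquad E(\check a-a_0)^2\le C/m.\tag{3.13}$$

**Lemma 1.** *Under A1 and A3, (3.2) holds. With the same uniformity,*

$$\sqrt m\,\bar f(\check a+g^\top h)/\sigma=Z_i-\chi_i+o_{L^2}(1+\ell+\sqrt m\|h\|).\tag{3.14}$$

**Proof.** Let $\epsilon'=\max(\epsilon_m,m^{-1/2})^{1/2}$. If $|t|\le\epsilon'$, then $T(t)-T_i(0,0)$ has variance $o(m)$, and the second part of (3.2) follows from the Proposition. If $|t|>\epsilon'$, then $|d|-\ell\to\infty$ by (3.5). Both $T(t)/(\sigma\sqrt m)$ and $Z_i+d$ have mean $d$ and bounded central fourth moments. After clipping, both equal $\ell\operatorname{sgn}d+o_{L^2}(1)$.

Next put $W(a)=\sum_rw_k\tilde z_r\psi_{\tau_k}(e_r-a)$. The jumps of $T$ are at most one. Checking the cases $\hat a>t$, $\hat a<t$ and $\hat a=t$ gives $|s-T(\hat a)|\le C$. The vector $(\psi_{\tau_k}(e_r-a))_r$ is the one constructed in the Proposition for the total $T(a)$. Monotonicity therefore also gives $\|W-W(\hat a)\|\le C$.

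Let $Q(a)$ be a coordinate of $(T(a),W(a))$, let $\bar Q(a)=EQ(a)$, and let $Q^0$ be the same sum with $u_r$ in place of $e_r-a$. We claim that

$$E\sup_{a\in J}|Q(a)-\bar Q(a)-Q^0|^2=o(m).\tag{3.15}$$

At $a_0$ the second moment is $O(m(|a_0|+\|h\|))=o(m)$. Divide $J$ into $O(m^{0.15})$ cells of length at most $m^{-0.6}$. The increment of $Q$ from $a_0$ to any endpoint has variance $O(m^{0.55})$. Within a cell, $\bar Q$ varies by $O(m^{0.4})$, and $Q$ varies by at most $C$ times the number of residuals in the cell. That number has second moment $O(m^{0.8})$. Summing over cells gives $O(m^{0.95})$, which proves (3.15).

Since $\sum_rw_kf_r(0)\tilde z_r=0$, the derivative of $\bar W(a)=EW(a)$ is $o(m)$ on $J$. Thus (3.13) and (3.15) give

$$W=\sqrt m\,U+\bar W(a_0)+o_{L^2}(\sqrt m),$$

which proves the first part of (3.2). They also give $s=\sigma\sqrt mZ_i+\bar T(\check a)+o_{L^2}(\sqrt m)$. On $J$,

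$$\bar T(a)=-m\bar f(a+g^\top h)+o(m|a|+m\|h\|),$$

and (3.14) follows. □

The means of the scores depend on local probabilities of $T(a)$. Its distribution may or may not be lattice, depending on the weights. The next lemma treats both cases by the classical device of smoothing with a uniform variable; compare Feller [4, Chapter XVI].

**Lemma 2.** *Assume A1 and A3. Let $T'(a)$ be $T(a)$ with at most two indices $j$ deleted. Let $\Xi_1(a),\Xi_2(a)$ be uniformly bounded and independent of $T'(a)$. Suppose that each is a sum of two independent variables, one of them uniform on an interval whose length is one of the $w_k$. Let $\omega$ be bounded, with $\int|\omega|\le C$ and $\omega(a)\,E[\Xi_1(a)-\Xi_2(a)]=c_0+o(1)$ on $J$. Then*

$$\int\omega(a)\big[P(T'+\Xi_1>\Lambda)-P(T'+\Xi_2>\Lambda)\big]\,da=\frac{c_0(1-p)+o(1)}{m\bar f}.$$

**Proof.** By (3.12), the complement of $J$ contributes $O(\exp(-cm^{0.1}))$. Fix $a\in J$. Each independent summand of $T'(a)$ takes $q+1$ values, with gaps $w_1,\dots,w_q$ and probabilities bounded below. So the characteristic function of $T'(a)$ satisfies

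$$|\varphi(\theta)|\le\exp\big(-cm\sin^2(w_k\theta/2)\big)\quad\text{for every }k.$$

Each of the characteristic functions $\varphi_1,\varphi_2$ of $\Xi_1,\Xi_2$ is bounded by $C|\sin(w_k\theta/2)|/|\theta|$ for some $k$. By Fourier inversion the bracket equals

$$\frac1{2\pi}\int e^{-\mathrm i\theta\Lambda(a)}\varphi(\theta)\,\frac{\varphi_1(\theta)-\varphi_2(\theta)}{\mathrm i\theta}\,d\theta.$$

Fix a small $\theta_0>0$. The function $|\sin x|\exp(-cm\sin^2x)$ has integral $O(1/m)$ over a period, and $\theta^{-2}$ is summable over periods. So $|\theta|>\theta_0$ contributes $O(1/m)$.

For $|\theta|\le\theta_0$ the fraction is $E(\Xi_1-\Xi_2)+O(|\theta|)$. With $\sigma_a^2=\operatorname{Var}T'(a)=m\sigma^2(1+o(1))$,

$$\varphi(\theta)=\exp\big(\mathrm i\theta ET'(a)-\sigma_a^2\theta^2/2\big)+O\big(m|\theta|^3e^{-cm\theta^2}\big).$$

Both errors contribute $O(1/m)$. The bracket is therefore

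$$E(\Xi_1-\Xi_2)\,\sigma_a^{-1}\,\Phi'\big((ET'(a)-\Lambda(a))/\sigma_a\big)+O(1/m).$$

The remainder integrates over $J$ to $o(1/m)$. In the main term use $ET'=ET+O(1)$, and substitute $x=(ET(a)-\Lambda(a))/(\sigma\sqrt m)$ on each side of $t$. On $J$ we have $|dx|=\sqrt m(\bar f+o(1))\,da/\sigma$. As $a$ crosses $J$, $x$ decreases from above $cm^{0.05}$ to below $-cm^{0.05}$. Its only jump on the real line is at $t$, where it skips $(d-\ell,d+\ell)$, an interval of normal probability $p$. So the image of $J$ has normal probability $1-p+o(1)$, whether or not $t\in J$. □

For the finer behavior of the center we add one condition.

**A4.** $f_{ijk}(x)=f_{ijk}(0)+f_{ijk}'(0)x+o(x)$ as $x\to0$, uniformly in $n,i,j,k$.

With $\bar w_k=w_1+\dots+w_{k-1}+w_k/2$, define

$$b_{1i}=\frac1{m\bar f_i}\sum_{j,k}w_k\bar w_kf_{ijk}(0)\tilde z_{ijk},\qquad b_{2i}=\frac{\sigma^2}{2m\bar f_i^2}\sum_{j,k}w_kf'_{ijk}(0)\tilde z_{ijk},$$

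and let $R_i=E(Z-\chi_\ell(Z+d_i))^2$.

**Lemma 3.** *Under A1 and A3, (3.3) and (3.4) hold. If A4 also holds, then with the same uniformity*

$$EW_i=-m\Gamma_ih-(1-p_i)b_{1i}-R_ib_{2i}+o(1+\ell^2+m\|h\|).\tag{3.16}$$

**Proof.** We begin with an exact leave-one-out formula. Versions for $q=1$ and $\lambda=0$ appear in [1,2].

Let $T^j$ be $T$ with observation $j$ deleted, and let $\bar\tau=\sum_kw_k\tau_k$. Let $\Upsilon_k$ be independent of the data and uniform on the interval of length $w_k$ with midpoint $c_k=\bar\tau-1+\bar w_k$. Given the data, $T^j(e_r)+\Upsilon_k$ is uniform on the range of totals over which $\phi_r$ is raised. Hence

$$\phi_r=\tau_k-P\big(T^j(e_r)+\Upsilon_k>s\mid\text{data}\big).$$

That range lies below $T(t)$ if $e_r>t$ and above it if $e_r<t$. Since $s=\chi_\lambda(T(t))$, we may replace $s$ by $\Lambda(e_r)$. As $e_r$ is independent of $T^j$,

$$E\phi_r=\tau_k-\int f_r(a+z_r^\top h)\,P\big(T^j(a)+\Upsilon_k>\Lambda(a)\big)\,da.\tag{3.17}$$

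*Levels.* If $T^j(a)+\Upsilon_k$ is replaced by $T(a)+\Upsilon_0$, the integral becomes $EF_r(\hat a+z_r^\top h)$. Apply Lemma 2 with $\Xi_1=\Upsilon_k$ and $\Xi_2=T(a)-T^j(a)+\Upsilon_0$. The mean of $\Xi_2$ is $o(1)$ on $J$. Using (3.13), we obtain

$$E\phi_r=\tau_k-EF_r(\check a+z_r^\top h)-\frac{f_r(0)c_k(1-p)}{m\bar f}+o(1/m).$$

Multiply by $w_k\tilde z_r$, sum over $r$, and expand $F_r$ at zero. Since $\sum_rw_kf_r(0)\tilde z_r=0$, the linear terms give $-m\Gamma_ih$, and the terms in $c_k$ give $-(1-p)b_{1i}$. The remainder of the expansion is $O(mE\check a^2+m\|h\|^2)$. This proves (3.3).

Under A4 that remainder equals

$$-\tfrac12\sum_rw_kf_r'(0)\tilde z_r\,E(\check a+g^\top h)^2+o(1+\ell^2+m\|h\|).$$

Now (3.14) and the Gaussian coupling give (3.16).

*Increments.* Put $\zeta_r=t+z_r^\top h$ and $H_r(y)=P(T^j(t+y)+\Upsilon_k>\lambda\operatorname{sgn}y)$. For large $m$, $1-H_r$ increases from 0 to 1. By (3.12) it gives mass $1-o(1)$ to $\{y:t+y\in J\}$. Formula (3.17) reads

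$$\tau_k-E\phi_r=\int f_r(\zeta_r+y)H_r(y)\,dy=\int F_r(\zeta_r+y)\,d(1-H_r(y)).$$

First move $\zeta_r$ by $\Delta\zeta_r$ with $H_r$ fixed. By the second form, $E\phi_r$ changes by $-(f_r(0)+o(1))\Delta\zeta_r$.

Then move the parameters in $H_r$ along the segment. They enter only through the numbers $F_{r'}(\zeta_{r'}+y)$, for $r'=(j',l)$ with $j'\ne j$. For each $j'$ the events $\{u_{j'l}<\zeta_{j'l}+y\}$ are nested in $l$. So $H_r(y)$ is a polynomial in these numbers, with partial derivatives $-H_{rr'}(y)$, where

$$H_{rr'}(y)=P\big(T^{jj'}+\Upsilon_k+c_l+w_l/2>\lambda\operatorname{sgn}y\big)-P\big(T^{jj'}+\Upsilon_k+c_l-w_l/2>\lambda\operatorname{sgn}y\big).$$

Here $T^{jj'}$ is $T(t+y)$ with both observations deleted. Let a superscript $\theta\in[0,1]$ mark the position on the segment. The $F_{r'}$ are Lipschitz, so the resulting change in $E\phi_r$ is

$$\sum_{r':\,j'\ne j}\Delta\zeta_{r'}\int_0^1\!\!\int f_r(\zeta_r+\Delta\zeta_r+y)\,f_{r'}(\zeta^\theta_{r'}+y)\,H^\theta_{rr'}(y)\,dy\,d\theta.$$

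Along the segment $p$ varies by $o(1)$. By Lemma 2, the inner integral is

$$\frac{w_lf_r(0)f_{r'}(0)(1-p)+o(1)}{m\bar f}.$$

Adding the two changes gives

$$\Delta E\phi_r=-f_r(0)\big\{\tilde z_r^\top\Delta h+p(\Delta t+g^\top\Delta h)\big\}+o(\Delta).$$

Summing against $w_k\tilde z_r$ and against $w_k$ proves (3.4). □

### 3.2. The location of the center

Let $\bar b_1,\bar b_2$ be the averages of the $b_{1i},b_{2i}$, and let $C_g$ be the sample covariance matrix of $g_1,\dots,g_n$.

**Theorem 2.** *Assume A1–A4 and either F or R. Then*

$$m\Gamma h^*=\frac1n\sum_i\big\{g_iEs_i-(1-p_i)b_{1i}-R_ib_{2i}\big\}+o(1+\ell^2+m\|h^*\|).\tag{3.18}$$

*Under F, suppose also that $\|\bar b_1+\bar b_2\|$ and $\operatorname{tr}C_g$ are bounded away from zero. Then some effects $\alpha_i\in\{-1,0,1\}$ give $\|h^*\|\ge c(1+\lambda)/m$. In this case $h^*$ can be omitted from Theorem 1 for all arrays of effects if and only if*

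$$n(1+\lambda)^2/m\to0.$$

**Proof.** Insert (3.16) in $\sum_iE(W_i+g_is_i)=0$ to obtain (3.18).

For the lower bound, split the individuals at the median of the most dispersed coordinate of $g_i$. This gives signs $\epsilon_i$, with one zero if $n$ is odd, such that $\sum_i\epsilon_i=0$ and $\|\sum_i\epsilon_ig_i\|\ge cn$.

Take $\alpha_i=\epsilon_i$. If $\mu^*\le0$, then $Es_i=\lambda(1-o(1))$ for all $i$ with $\epsilon_i=1$. Since $\sum_iEs_i=0$ and $Es_i\ge-\lambda$, it follows that $\sum_i|Es_i-\lambda\epsilon_i|=o(n\lambda)$. The case $\mu^*>0$ is symmetric, as is the choice $\alpha_i=-\epsilon_i$.

Also $p_i+|R_i-1|\le C(\ell+\ell^2)=o(1+\lambda)$. For $\alpha_i=\pm\epsilon_i$, (3.18) thus becomes

$$m\Gamma h^*=\pm\frac\lambda n\sum_i\epsilon_ig_i-\bar b_1-\bar b_2+o(1+\lambda).$$

For one of the two signs, the right side has norm at least $c(1+\lambda)$. The last assertion follows from this and the upper bound in Theorem 1. □

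The first term in (3.18) is the direct pull of the penalty. The second vanishes when $q=1$, and is weighted by the limiting probability that an effect is not set to zero. The third is weighted by $R_i$, the risk of soft thresholding a normal observation with mean $d_i$ at level $\ell$. For $q=1$ and $\lambda=0$ only the third remains, and it agrees with the bias in [1,2,6].

### 3.3. Random effects

We first let the law of the effects stay fixed.

**Theorem 3.** *Assume A1–A4, R with $\varsigma=1$, and $n=O(m)$. Then*

$$\sqrt N(\hat\gamma-\gamma)=\Gamma^{-1}\Big[\frac1{\sqrt n}\sum_i(U_i+\sigma\ell\,\tilde g_i\operatorname{sgn}\alpha_i)-\sqrt{\frac nm}\,\big\{\bar b_1+(1+\ell^2)\bar b_2\big\}\Big]+o_p(1).$$

*In particular, the penalty adds $\sigma^2\ell^2\Gamma^{-1}C_g\Gamma^{-1}$ to the asymptotic covariance.*

**Proof.** For $\lambda=0$ this follows at once from Theorems 1 and 2. For any $\lambda>0$, (3.10) and (3.11) hold, and $\mu^*\to0$. By (3.5), $\chi_i=\ell\operatorname{sgn}\alpha_i+o_{L^2}(1)$, $p_i\to0$ and $R_i=1+\ell^2+o(1)$.

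It remains to show that $n^{-1}\sum_ig_iEs_i$, which equals $n^{-1}\sum_i\tilde g_iEs_i$, is $o(1+m\|h^*\|)$. By (3.10) and (3.11),

$$Es_i=\lambda(1-2G(\mu^*))+2\lambda G'(0)\int_{|t|\le1}t\,d\Pi_i+o(1).$$

The first term does not depend on $i$ and cancels. The second is $o(1)$ if $\ell\to0$. If $\ell\ge c$, then (3.2) gives, for bounded $\sqrt m\,t$,

$$Es_i(h^*,t)/\lambda=\ell^{-1}E\chi_\ell\big(Z-\sqrt m\,\bar f_i(t+g_i^\top h^*)/\sigma\big)+o(1).$$

The main term is odd in $t+g_i^\top h^*$. With (3.10), this yields $\int_{|t|\le1}t\,d\Pi_i=-g_i^\top h^*+o(m^{-1/2})$. The second term is then $O(\lambda\|h^*\|)+o(1)$, as required. □

For such effects a penalty of order $\sqrt m$ cannot reduce the limiting variance. It can, however, be used to remove the bias. Suppose $q=1$, so that $\bar b_1=0$, and fix $\ell>0$. Under the conditions of Theorem 3, the combination

$$\hat\gamma_0-\ell^{-2}(\hat\gamma_\lambda-\hat\gamma_0)$$

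of the unpenalized and penalized estimators is asymptotically centered normal. Its covariance exceeds that of $\hat\gamma_0$ by $\sigma^2\ell^{-2}\Gamma^{-1}C_g\Gamma^{-1}$. This extrapolation is in the spirit of Cook and Stefanski [3]. It needs neither density estimates nor stationarity in $j$.

To see when shrinkage pays, consider the classical model

$$y_{ij}=\alpha_i+x_{ij}^\top\beta+\varepsilon_{ij}\tag{3.19}$$

under the following conditions.

**B1.** The $\varepsilon_{ij}$ are iid with a fixed bounded density. Near the $\tau_k$-quantile it is Lipschitz, and its value there is $f_k>0$.

**B2.** A3 holds, and the within and between covariance matrices converge:

$$\frac1N\sum_{i,j}(x_{ij}-\bar x_i)(x_{ij}-\bar x_i)^\top\to A>0,\qquad\frac1n\sum_i(\bar x_i-\bar x)(\bar x_i-\bar x)^\top\to B.$$

**B3.** Condition R holds.

Let $\bar f=\sum_kw_kf_k$ and $\kappa=\lim\sqrt m\,\varsigma\bar f/\sigma$. For $\kappa<\infty$ and $\ell>0$, let $\nu$ be the unique root of $E\chi_\ell(Z+\kappa\xi_1-\nu)=0$, and put

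$$p=P(|Z+\kappa\xi_1-\nu|\le\ell),\qquad v=E\chi_\ell^2(Z+\kappa\xi_1-\nu).$$

If $\kappa=\infty$ or $\ell=0$, put $p=0$ and $v=\ell^2$. Define

$$\Omega(\ell)=(A+pB)^{-1}(A+vB)(A+pB)^{-1},$$

$$\Sigma_k(\ell)=\frac{\tau_k(1-\tau_k)}{f_k^2}(A+B)^{-1}+\frac{\sigma^2}{\bar f^2}\big\{\Omega(\ell)-(A+B)^{-1}\big\}.\tag{3.20}$$

The first term of (3.20) is the covariance of ordinary quantile regression with known effects.

**Theorem 4.** *Assume (3.19), B1–B3 and $\ell\to\ell_0$. Whatever the relative growth of $n$ and $m$,*

$$\sqrt N(\hat\beta(\tau_k)-\beta)\rightsquigarrow\mathcal N(0,\Sigma_k(\ell_0)).$$

*If $\kappa<\infty$ and $B\ne0$, then $\Sigma_k(0)-\Sigma_k(\ell)$ is positive semidefinite and nonzero for all small $\ell>0$. Otherwise $\Sigma_k(\ell)\ge\Sigma_k(0)$ for all $\ell$.*

**Proof.** Centering the covariates changes only the intercepts, so take $\bar x=0$. Let $\pi_k=w_kf_k/\bar f$. The slope part of $g_i$ is $\pi\otimes\bar x_i$, and the rest of $g_i$ does not depend on $i$. The matrix $\Gamma$ is block diagonal, with a fixed positive definite block for the intercept differences. Its slope block converges to

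$$\bar f\big\{\operatorname{diag}(\pi)\otimes(A+B)-\pi\pi^\top\otimes B\big\}\ \ge\ \bar f\operatorname{diag}(\pi)\otimes A.$$

So A2 holds.

Minimize $\bar L$ over the intercepts with all slopes held at $\beta$. A minimizer exists by Part 1 of the proof of Theorem 1, applied without covariates. There, by exchangeability, $E\phi_{ijk}$ does not depend on $(i,j)$. The first order conditions for the $q$ intercepts then force $E\phi_{ijk}=0$. So the whole gradient of $\bar L$ vanishes, and we have a center whose slopes are exactly $\beta$.

At this center the $d_i$ are identically distributed, and $(p_i,v_i)\to(p,v)$ evaluated at $\ell_0$. If $\ell_0=0$ or $\kappa=\infty$, this follows from cases (a) and (c) of Part 3, with (3.5). Otherwise case (b) gives $d_i=\kappa\xi_i-\nu_n+o_p(1)$ for bounded constants $\nu_n$, and $Es_i=0$ forces $\nu_n\to\nu$.

The slope block of $D_1$ therefore converges to $\bar f\{\operatorname{diag}(\pi)\otimes(A+B)-(1-p)\pi\pi^\top\otimes B\}$. Put

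$$\eta_k=\frac1{f_k\sqrt N}\sum_{i,j}x_{ij}\psi_{\tau_k}(u_{ijk}),\qquad\bar\eta=\sum_k\pi_k\eta_k,$$

$$\bar\delta=(A+pB)^{-1}\Big\{\bar\eta-\frac\sigma{\bar f\sqrt n}\sum_i\bar x_i(Z_i-\chi_i)\Big\}.$$

Solving (3.1) gives

$$\sqrt N(\hat\beta(\tau_k)-\beta)=\bar\delta+(A+B)^{-1}(\eta_k-\bar\eta)+o_p(1).$$

We have $\operatorname{Cov}(\eta_k,\bar\eta)\to\varrho_k(A+B)$ for scalars $\varrho_k$ with $\sum_k\pi_k\varrho_k=\sigma^2/\bar f^2$. Stein's identity gives $\operatorname{Cov}(\eta_k,\bar\delta)\to\varrho_kI$ and $\operatorname{Var}\bar\delta\to\sigma^2\Omega(\ell_0)/\bar f^2$. In the variance of the sum the $\varrho_k$ cancel, leaving (3.20).

Suppose $\kappa<\infty$. Then $Z+\kappa\xi_1$ has a continuous positive density, and $\nu$ is within $\ell$ of its median. Hence $p\ge c\ell\ge\ell^2\ge v$ for small $\ell$. This gives

$$\Omega(\ell)\le(A+pB)^{-1}\le A^{-1}=\Omega(0),$$

and $(A+pB)^{-1}\ne A^{-1}$ when $B\ne0$. If $\kappa=\infty$ or $B=0$, then $\Omega(\ell)=A^{-1}+\ell^2A^{-1}BA^{-1}\ge\Omega(0)$. □

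For $q=1$ and $\lambda=0$, the absence of bias in location-shift models is also noted in [1,2].

## 4. Choosing the penalty

Table 1 evaluates (3.20) for one quantile, standard normal $\xi_i$, and a scalar covariate with $A=B$. The entries come from the formula, not from simulation. Both the gain from shrinkage and the loss from too much of it can be large.

**Table 1.** The ratio $\Sigma_1(\ell)/\Sigma_1(0)=(1+v)/(1+p)^2$

| $\ell/\sqrt{1+\kappa^2}$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $\kappa=0$ | 0.74 | 0.62 | 0.54 | 0.50 |
| $\kappa=1$ | 0.77 | 0.72 | 0.72 | 0.74 |
| $\kappa=2$ | 0.89 | 1.01 | 1.26 | 1.47 |

Following Lamarche [12], we choose the penalty by minimizing an estimated variance. By (3.20), the same $\ell$ minimizes $\operatorname{tr}\Sigma_k$ for every $k$. Only $p$ and $v$ are needed, and they can be estimated from signs of residuals.

Set aside $n_0$ individuals, where $n_0\to\infty$ and $n_0/n\to0$, chosen without reference to the responses. Let $\tilde\gamma$ be the unpenalized estimator from this pilot sample. For its members put

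$$\tilde T_i(\mu)=\frac1{\sigma\sqrt m}\sum_{j,k}w_k\psi_{\tau_k}(y_{ij}-\mu-z_{ijk}^\top\tilde\gamma),\qquad\tilde\mu_\ell=\sup\Big\{\mu:\sum_i\chi_\ell(\tilde T_i(\mu))\ge0\Big\}.$$

For $\ell>0$, let $\hat p$ and $\hat v$ be the pilot averages of $I(|\tilde T_i(\tilde\mu_\ell)|\le\ell)$ and $\chi_\ell^2(\tilde T_i(\tilde\mu_\ell))$. Set both to zero at $\ell=0$. Form $\hat\Omega(\ell)$ from these and the within and between matrices of the full design.

Fix $\bar\ell<\infty$, and let $\hat\ell$ minimize $\operatorname{tr}\hat\Omega$ over $[0,\bar\ell]$ to within $1/n$. Finally, minimize (2.1) over the remaining individuals with $\lambda=\sigma\sqrt m\,\hat\ell$.

**Theorem 5.** *Assume (3.19) and B1–B3, and suppose that the within covariance matrix of the pilot design has eigenvalues bounded away from zero. Whatever the relative growth of $n$ and $m$, and for every $\kappa\in[0,\infty]$,*

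$$\operatorname{tr}\Sigma_k(\hat\ell)\to\min_{0\le\ell\le\bar\ell}\operatorname{tr}\Sigma_k(\ell)\ \text{ in probability},\qquad\Sigma_k(\hat\ell)^{-1/2}\sqrt N(\hat\beta(\tau_k)-\beta)\rightsquigarrow\mathcal N(0,I).$$

**Proof.** By Theorem 1, $\tilde\gamma-\gamma=o_p(m^{-1/2})$. So for each $\epsilon>0$, with probability tending to one, for all $i$ and $\mu$,

$$T_i(0,\mu-\alpha_i+\epsilon/\sqrt m)\le\sigma\sqrt m\,\tilde T_i(\mu)\le T_i(0,\mu-\alpha_i-\epsilon/\sqrt m).\tag{4.1}$$

The bounds are iid over $i$. We show that $(\hat p,\hat v)\to(p,v)$ in probability, uniformly in $\ell\le\bar\ell$.

Let $\kappa<\infty$, and let $H$ be the distribution function of $Z+\kappa\xi_1$. Take $\mu=\sigma\nu/(\bar f\sqrt m)$ for fixed real $\nu$. By (4.1), the central limit theorem and the law of large numbers, the empirical distribution function $\hat H_\nu(y)$ of the $\tilde T_i(\mu)$ converges in probability to $H(y+\nu)$. Monotonicity makes this uniform on compact sets of $(y,\nu)$.

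The pilot average of $\ell^{-1}\chi_\ell(\tilde T_i(\mu))$ equals $1-\ell^{-1}\int_{-\ell}^\ell\hat H_\nu(y)\,dy$. It therefore converges uniformly over $0<\ell\le\bar\ell$ and compact sets of $\nu$. On such sets the limit has slope at most $-c$ in $\nu$, and its roots are bounded. Hence $\sqrt m\,\bar f\tilde\mu_\ell/\sigma$ converges uniformly to the root, and $\hat p$ and $\hat v$ converge uniformly as well.

Let $\kappa=\infty$ and fix $K$. By the Glivenko–Cantelli theorem for the $\xi_i$, the fraction of individuals with $|\alpha_i-\mu|\le(K+1)/\sqrt m$ tends to zero uniformly in $\mu$. For any other individual, (4.1) shows that $|\tilde T_i(\mu)|\le\bar\ell$ implies

$$T_i(0,K/\sqrt m)\ge-\sigma\sqrt m\,\bar\ell\qquad\text{or}\qquad T_i(0,-K/\sqrt m)\le\sigma\sqrt m\,\bar\ell.$$

These events do not involve $\mu$, and their limiting probabilities vanish as $K\to\infty$. So $\hat p\to0$ and $\hat v\to\ell^2$ uniformly.

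Thus $\hat\Omega\to\Omega$ uniformly, which proves the first assertion. The remaining individuals satisfy B1–B3 with the same limits. Theorem 4 applies to them along every convergent sequence of $\ell$'s, and $\Sigma_k$ is continuous and positive definite on $[0,\bar\ell]$. The normal approximation is therefore uniform in $\ell$. Conditioning on the independent pilot sample proves the second assertion. □

Under these conditions the rule never has larger limiting total variance than the unpenalized estimator. It has strictly smaller total variance whenever $\kappa<\infty$, $B\ne0$ and $\bar\ell>0$.

## 5. Extensions

All of our results need $m\to\infty$, and the case of fixed $m$ raised in [11] is not settled here. Outside the location-shift model the center is expanded only to the accuracy of (3.18). For one quantile and no penalty, [1,2] obtain a sharper expansion from more smoothness, and an analogue along the penalty path would be useful. The variance comparison and the tuning rule of Theorems 4 and 5 are proved only for (3.19). With heteroscedastic errors, or effects related to the covariates, a rule must also weigh the bias (3.18). Serial dependence, which [2] treats without a penalty, would require a substitute for (3.17).
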